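# Certainty Equivalence for Lossless Storage Networks under Dynamic Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal control of many coupled energy stores under random prices is a dynamic program with one state variable per store. We solve it exactly for lossless networks with known net demand, in which every node can trade any amount with the grid at common buying and selling prices. The topology, the capacities and the law of the prices are arbitrary. There is a single point forecast of the prices, the same for all such networks, with which deterministic re-optimization is optimal. This forecast is not the conditional mean. It consists of stopping thresholds, each given by a scalar recursion. For finite-state Markov prices, the optimal policy, the optimal expected bill and the optimal storage sizes can therefore be computed in polynomial time. For bounded independent prices, learning the forecast from $N$ sample paths costs $O(N^{-1/2})$ per slot and unit of capacity. Finally, exact control becomes PSPACE-hard if storage has any fixed charging loss, or can be charged only in every other slot.

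## I. Introduction

One ideal store facing random prices can be operated optimally with thresholds. Wu *et al.* [1] cut a known demand into one-shot loads, each to be bought within its own time window, and serve every load by their expected threshold algorithm (ETA).

A campus or an energy community, however, has many stores. They share loads and local generation through lines of limited capacity. The controller must now decide where to keep energy as well as when to buy it, and a dynamic program has to track the content of every store.

The usual way out is to forecast the prices, solve a deterministic problem, apply its first step, and repeat. With the mean as the forecast, this ignores the value of waiting and can lose an unbounded factor (Section IV). We show that in the ideal storage model of [1], extended to networks and to paid exports, the whole loss is due to the choice of forecast. Once the thresholds of ETA, in a two-sided form, are used *as the forecast*, re-optimization is exactly optimal on every network.

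### A. Literature Review

The single store is well understood. Charnes *et al.* [2] solve the stochastic warehouse problem, and Golabi [3] finds the optimal thresholds for known demand and independent prices. Berling and Martínez-de-Albéniz [4] allow random demand through a unit-by-unit decomposition. The one-shot decomposition used in [1] is due to Chau *et al.* [5].

For coupled stores, the results we know are approximate or concern other regimes. Qin *et al.* [6] bound the suboptimality of an online greedy policy on networks. Bose and Bitar [7] study the marginal value of networked storage. Zachary *et al.* [8] give optimal policies for fleets that minimize unserved energy under restrictions on recharging. Mukhi *et al.* [9] describe the aggregate flexibility of lossless devices exactly, as a generalized polymatroid. Their description is offline, and an offline-feasible aggregate need not be causally implementable [10].

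Certainty equivalence is classical for quadratic costs [11]. For storage, re-optimization on the mean is a heuristic [12]. It is known to be exact when actions precede prices and no arriving information changes the conditional means [13]. Anand *et al.* [14] show that an optimal deterministic model exists for general Markov decision processes, but they define it through the optimal value function. Optimal point forecasts for two-stage problems are studied in [15]. Closest in spirit to our result is the theorem of Derman *et al.* [16] on sequential assignment, whose thresholds do not depend on the weights being assigned.

### B. Our Contributions

Except where stated, storage is lossless, grid connections are unconstrained, all nodes see the same prices, and net demand is known.

- *Exact certainty equivalence.* For every network and every integrable price process, the optimal policies are precisely those that re-optimize against one explicit, network-independent forecast. The optimal expected bill is a sum of $2T-1$ deterministic flow values, where $T$ is the number of slots (Theorem 1). To our knowledge, no exact solution for arbitrary networks was known, even for i.i.d. prices.
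- *One-shot loads on networks.* When exports are unpaid, every network has the optimal bill of a fixed family of independent one-shot loads (Corollary 1).
- *Data-driven control.* We bound the cost of forecast errors and, for bounded independent prices, of learning from samples (Theorem 2). Demand may also be random, if it is announced far enough ahead for the stores to turn over (Proposition 1).
- *Limits.* With charging losses, or with charging confined to alternate slots, exact control is PSPACE-hard (Theorem 3).

Section II gives the model and decomposes the deterministic problem. Section III derives the control framework, Section IV works through two examples, and Section V concludes.

## II. Price Level Decomposition

### A. System Model

Time runs over slots $t=1,\dots,T$. Node $v$ has net demand $d_v(t)$, which is negative if it has surplus generation. It can hold $B_v(t)\ge0$ units at the end of slot $t$, with $B_v(T)=0$. The line from $v$ to $w$ has a finite limit $u_{vw}(t)\ge 0$. These data and the initial state $s(0)\in[0,B(0)]$ are known.

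A *dispatch* in slot $t$ consists of flows $0\le f_{vw}\le u_{vw}(t)$ and a new state $0\le s(t)\le B(t)$. The meter at $v$ then reads

$$x_v(t)=d_v(t)+s_v(t)-s_v(t-1)+\sum_w(f_{vw}-f_{wv}).$$

Imports cost $p_t$ and exports earn $q_t\le p_t$, so the bill for the slot is

$$c_t=\sum_v\big(p_t\,x_v(t)^+-q_t\,x_v(t)^-\big).$$

The prices are integrable and adapted to a filtration $(\mathcal F_t)$ with $\mathcal F_0$ trivial. They may be negative, nonstationary and arbitrarily dependent. A *policy* chooses an $\mathcal F_t$-measurable dispatch in every slot. We minimize $\mathbb E\sum_tc_t$, and write $|s|=\sum_vs_v$.

**Remark.** The stores are coupled because energy sent over a line avoids the spread $p_t-q_t$. We call $q_t=0\le p_t$ the *no-export case*. There, a discharge limit is modeled by placing the store behind its own line. The model of [1] is the no-export case with one node. Flows obey conservation and line limits only.

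### B. The Deterministic Problem

A *path* $\pi$ after slot $t$ lists buying and selling prices $P(b)\ge Q(b)$ for $b=t+1,\dots,T$. Let $C_t(s;\pi)$ be the least cost of those slots from state $s$ when the prices are $\pi$, with $C_T=0$. This is a minimum cost flow problem.

An *ordering* is a list of the $m=2(T-t)$ entries of a path in which each $P(b)$ precedes $Q(b)$. A path *respects* it if its entries are nonincreasing along the list. Every path respects some ordering. The next lemma is an instance of the level-set property of cut functions [17].

**Lemma 1.** *Fix $s$ and an ordering. On the paths that respect it, $C_t(s;\cdot)$ agrees with a linear function.*

**Proof.** We have $Px^+-Qx^-=\max_{Q\le\lambda\le P}\lambda x$. Exchanging the minimum and the maximum over compact boxes gives

$$C_t(s;\pi)=\max\{\Psi_s(\lambda):Q(b)\le\lambda_v(b)\le P(b)\text{ for all }v,b\},\tag{1}$$

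where

$$\begin{aligned}\Psi_s(\lambda)={}&\sum_{v,b}\lambda_v(b)d_v(b)-\sum_v\lambda_v(t+1)s_v-\sum_{v,w,b}u_{vw}(b)\big(\lambda_w(b)-\lambda_v(b)\big)^+\\&-\sum_{v,\,b<T}B_v(b)\big(\lambda_v(b+1)-\lambda_v(b)\big)^+ .\end{aligned}$$

Let $z_1\ge\dots\ge z_m$ be the entries of $\pi$ along the list. Let $\pi^k$ be the path with ones in the first $k$ entries and zeros elsewhere. By conservation, every plan costs $\Psi_s(\mathbf 1)$ under $\pi^m$. We claim that

$$C_t(s;\pi)=z_m\Psi_s(\mathbf 1)+\sum_{k<m}(z_k-z_{k+1})\,C_t(s;\pi^k).\tag{2}$$

The cost of a fixed plan is linear in the prices, and $\pi=z_m\pi^m+\sum_{k<m}(z_k-z_{k+1})\pi^k$. This gives "$\ge$".

Conversely, let $\lambda$ be feasible in (1). Since $(x-y)^+=\int(\mathbf 1\{x>z\}-\mathbf 1\{y>z\})^+dz$,

$$\Psi_s(\lambda)=z_m\Psi_s(\mathbf 1)+\int_{z_m}^{z_1}\Psi_s(\mathbf 1\{\lambda>z\})\,dz .$$

For $z_{k+1}\le z<z_k$, the vector $\mathbf 1\{\lambda>z\}$ is feasible in (1) for $\pi^k$. This gives "$\le$". ∎

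Write $(p,q)\oplus\pi$ for the path $\pi$ preceded by one slot with prices $(p,q)$. Write $[z]_q^p=\min\{p,\max\{q,z\}\}$. Scalar functions act on paths entrywise.

The next lemma says that future prices outside the current spread change the cost only by an amount that does not depend on the state.

**Lemma 2.** *For $q\le p$, every state $s$ and every path $\pi$ after slot $t$,*

$$\begin{aligned}C_{t-1}\big(s;(p,q)\oplus\pi\big)={}&C_{t-1}\big(s;(p,q)\oplus[\pi]_q^p\big)\\&+C_t\big(B(t);(\pi-p)^+\big)+C_t\big(0;-(q-\pi)^+\big).\end{aligned}$$

**Proof.** The maps $z\mapsto[z]_q^p$, $z\mapsto(z-p)^+$ and $z\mapsto-(q-z)^+$ are nondecreasing, and they sum to the identity. Apply them to $(p,q)\oplus\pi$. The three images respect any ordering that this path respects. By Lemma 1, their costs add up to its cost.

The last two images have zero prices in slot $t$. In such a slot, any state can be reached for free from any $s$. By (1), $C_t(\cdot;\pi')$ is nonincreasing if $\pi'\ge0$ and nondecreasing if $\pi'\le0$. So the best state to reach is $B(t)$ for the second image and $0$ for the third. ∎

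### C. Funnels

Call a path a *funnel* if

$$P(t+1)\ge\dots\ge P(T)\ge Q(T)\ge\dots\ge Q(t+1).$$

Funnels form a convex cone with nonempty interior. This cone is preserved by nondecreasing entrywise maps.

Let $h_t^+(s;b)$ and $h_t^-(s;b)$ be the least total import and the least total export in slots $t+1,\dots,b$, starting from $s$. Both depend only on the data of those slots, and both are zero for $b=t$.

**Lemma 3.** *For every funnel $F=(P,Q)$,*

$$C_t(s;F)=\sum_{b>t}\Big(P(b)\big[h^+_t(s;b)-h^+_t(s;b-1)\big]-Q(b)\big[h^-_t(s;b)-h^-_t(s;b-1)\big]\Big).\tag{3}$$

*Define the vector $\sigma_t(s)$ by $C_t(s;F)=C_t(0;F)-\langle\sigma_t(s),F\rangle$, and let $\beta_t=\sigma_t(B(t))$. Then $0\le\sigma_t(s)\le\beta_t$ entrywise, and the entries of $\beta_t$ sum to $|B(t)|$.*

**Proof.** By (2), the $k$-th entry has coefficient $C_t(s;\pi^k)-C_t(s;\pi^{k-1})$, where $\pi^0=0$. If the ones of $\pi^k$ end at $P(b)$, then $\pi^k$ charges only for imports up to slot $b$, so it costs $h_t^+(s;b)$. If they end just before $Q(b)$, then $\pi^k-\pi^m$ charges only for exports up to slot $b$, so $\pi^k$ costs $\Psi_s(\mathbf 1)+h_t^-(s;b)$. This proves (3).

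Next let $s\le s'$ and $F\le F'$. Take $\lambda$ optimal in (1) for $(s,F)$, and $\lambda'$ optimal for $(s',F')$. The entrywise maximum $\lambda\vee\lambda'$ is feasible for $F'$, and the minimum $\lambda\wedge\lambda'$ is feasible for $F$. Each term of $\Psi_0$ is supermodular and $s'-s\ge0$, so

$$\Psi_s(\lambda\vee\lambda')+\Psi_{s'}(\lambda\wedge\lambda')\ge\Psi_s(\lambda)+\Psi_{s'}(\lambda').$$

Hence $C_t(s;F)-C_t(s';F)$ is nondecreasing in $F$, which means $\sigma_t(s)\le\sigma_t(s')$. Taking $F=\mathbf 1$ shows that the entries of $\sigma_t(s)$ sum to $|s|$. ∎

## III. Optimal Control Framework

### A. Threshold Forecast with Exact Distribution

Let $F_T$ be the empty path. Going backwards, define

$$W_t=(p_t,q_t)\oplus[F_t]_{q_t}^{p_t},\qquad F_{t-1}=\mathbb E[W_t\mid\mathcal F_{t-1}].\tag{4}$$

By induction, every $W_t$ and $F_t$ is a funnel. We call $F_t=(P_t,Q_t)$ the *threshold forecast*. No network data enter (4).

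Each entry follows its own scalar recursion. The entry $P_t(b)$ starts from the price $p_b$, and is alternately averaged and clipped to the spread of the preceding slot. The entry $Q_t(b)$ starts from $q_b$ in the same way. This is the familiar recursion for the value of a stopping game [18].

> **Algorithm 1: Threshold Forecast Algorithm (TFA).** In each slot $t$:
> 1. Observe $(p_t,q_t)$ and evaluate $F_t$.
> 2. Find a least-cost plan from $s(t-1)$ for the path $(p_t,q_t)\oplus F_t$, breaking ties by a fixed measurable rule.
> 3. Apply the first dispatch of this plan.

### B. Optimality of TFA

**Theorem 1.** *In the model of Section II-A, a policy is optimal if and only if, almost surely, its dispatch in every slot $t$ begins a least-cost plan for the path $(p_t,q_t)\oplus F_t$. In particular, TFA is optimal. The optimal expected bill is*

$$J^*=C_0(s(0);F_0)+\sum_{t=1}^{T-1}\Big[C_t\big(B(t);\mathbb E(F_t-p_t)^+\big)+C_t\big(0;-\mathbb E(q_t-F_t)^+\big)\Big].\tag{5}$$

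**Proof.** Fix any policy and set

$$r_t=c_t+C_t(s(t);F_t)-C_{t-1}\big(s(t-1);(p_t,q_t)\oplus F_t\big).$$

By the optimality principle for the deterministic problem, $r_t\ge0$. Equality holds exactly when the dispatch begins a least-cost plan. Lemma 2 gives

$$c_t+C_t(s(t);F_t)=r_t+C_{t-1}(s(t-1);W_t)+K_t,\tag{6}$$

where

$$K_t=C_t\big(B(t);(F_t-p_t)^+\big)+C_t\big(0;-(q_t-F_t)^+\big)$$

does not depend on the policy. All terms are integrable, since they are bounded by a constant times the largest absolute price in them.

The path $W_t$ is a funnel, $C_{t-1}(s;\cdot)$ is linear on funnels, and $s(t-1)$ is $\mathcal F_{t-1}$-measurable. Therefore

$$\mathbb E\,C_{t-1}(s(t-1);W_t)=\mathbb E\,C_{t-1}(s(t-1);F_{t-1}).\tag{7}$$

Take expectations in (6) and sum over $t$. The cost-to-go terms telescope, leaving

$$\mathbb E\sum_tc_t=C_0(s(0);F_0)+\sum_t\mathbb EK_t+\sum_t\mathbb Er_t.\tag{8}$$

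Only the last sum depends on the policy. It is nonnegative, and TFA makes it zero. Both paths in $K_t$ are funnels, so the expectation passes inside $C_t$. This gives (5). ∎

**Remark.** Suppose the prices are functions of an observed Markov chain with $S$ states, and all data are rational. Then (4) is tabulated in $O(T^2S^2)$ arithmetic operations, on numbers of polynomial length. Each dispatch takes one minimum cost flow computation, and $J^*$ takes $2T-1$ of them. The running time is thus polynomial in the number of stores. Appendix B treats sizing.

### C. One-shot Loads on a Network

In the no-export case, $Q_t=0$ and (4) becomes

$$P_{b-1}(b)=\mathbb E[p_b\mid\mathcal F_{b-1}],\qquad P_{t-1}(b)=\mathbb E[\min\{p_t,P_t(b)\}\mid\mathcal F_{t-1}].$$

These are the ETA thresholds for deadline $b$. Thus $V(a,b)=\mathbb EP_{a-1}(b)$ is the least expected cost of buying one unit in the window $[a,b]$.

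Let $\bar s(0)=s(0)$ and $\bar s(t)=B(t)$ for $t\ge1$. Define

$$\delta_t(b)=h_t^+(\bar s(t);b)-h_t^+(\bar s(t);b-1)\quad(t<b),\qquad\delta_b(b)=0,$$

and $\mu(a,b)=\delta_{a-1}(b)-\delta_a(b)$. These numbers depend only on the network.

**Corollary 1.** *In the no-export case, $\mu(a,b)\ge0$ for all $a\le b$, and for every price process*

$$J^*=\sum_{a\le b}\mu(a,b)\,V(a,b).$$

**Proof.** For $t<b$ we have $\mathbb E(P_t(b)-p_t)^+=V(t+1,b)-V(t,b)$. Substitute this and (3) into (5), and collect the coefficient of each $V(a,b)$.

For the sign, $\mu(a,a)$ is a least import, so it is nonnegative. Now take a funnel $F=(P,0)$ after slot $a$, with $P$ positive and strictly decreasing. For $p\ge0$, Lemma 2 and (3) give

$$C_{a-1}\big(\bar s(a-1);(p,0)\oplus F\big)=\mu(a,a)\,p+\sum_{b>a}\big[\mu(a,b)\min\{p,P(b)\}+\delta_a(b)P(b)\big].$$

The left side is a minimum of affine functions of $p$, so it is concave. Its slope drops by $\mu(a,b)$ at $p=P(b)$. Hence $\mu(a,b)\ge0$. ∎

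The corollary also applies to the filtration that reveals all prices in slot 1. So the regret of TFA against the offline optimum is exactly

$$\sum_{a\le b}\mu(a,b)\Big(V(a,b)-\mathbb E\min_{a\le t\le b}p_t\Big).$$

Any bound on the one-shot regret therefore extends to all no-export networks.

### D. Data-driven Control Framework

Now let the controller run Algorithm 1 with an estimate $\hat F_t$ in place of $F_t$.

**Theorem 2.** *(a) For any adapted integrable funnels $\hat F_t$, the expected bill exceeds $J^*$ by at most*

$$\sum_t\mathbb E\big\langle\beta_t,|\hat F_t-F_t|\big\rangle,$$

*where the absolute value is taken entrywise.*

*(b) Suppose the pairs $(p_t,q_t)$ are independent across slots, generate the filtration, and have entries in an interval of length $M$. Compute $\hat F$ from (4), replacing expectations by averages over $N\ge2$ independent sample paths. Averaged over the samples, the excess bill is at most*

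$$M\sqrt{2/N}\,\sum_t|B(t)|.$$

The errors in (b) do not compound along the recursion. For a single stopping problem, a horizon-free bound of this order is due to Jin *et al.* [19].

**Proof.** (a) From the current state, let $(\hat c,\hat s)$ be the bill and new state chosen under $\hat F_t$. Let $(c,s)$ be those chosen under $F_t$. The first choice is optimal for $\hat F_t$, so $\hat c-c\le\langle\sigma_t(\hat s)-\sigma_t(s),\hat F_t\rangle$. Hence

$$r_t=\hat c-c-\langle\sigma_t(\hat s)-\sigma_t(s),F_t\rangle\le\langle\sigma_t(\hat s)-\sigma_t(s),\hat F_t-F_t\rangle .$$

Now apply Lemma 3 and (8).

(b) By (a) and Lemma 3, it suffices to show that every entry of $\hat F_t$ has mean squared error at most $2M^2/N$. This holds when the entry is first created, as it is then a sample mean.

For the backward step, let $z$ and $\hat z=z+e$ be the true and estimated entries in $F_t$ and $\hat F_t$. The error $e$ is independent of the samples of slot $t$. For one draw $(p,q)$ of that slot, abbreviate $[\cdot]=[\cdot]_q^p$ and put $D=|[z]-z|$. Write $[\hat z]-[z]=Ye$ with $Y\in[0,1]$, taking $Y=0$ if $e=0$.

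We claim that $Y\le1-D/M$. This is clear if $D=0$, so by symmetry assume $z>p$. If $\hat z\ge p$, then $Y=0$. Otherwise $Y|e|\le p-\hat z=|e|-D$, and $|e|\le M$ gives the claim.

Let $\gamma=\mathbb ED^2/M^2$ and $y=\mathbb E[Y\mid e]$. Since $D\le M$, the claim gives $y\le1-\gamma$. The next error is $\xi+\bar Ye$, where $\xi$ is the centered sample mean of $[z]$ and $\bar Y$ is the sample mean of $Y$. We have $\operatorname{Var}\xi\le\gamma M^2/N$ and $\operatorname{Var}(\bar Y\mid e)\le y(1-y)/N$. Given $e$, the next error therefore has second moment at most

$$y^2e^2+\frac{2\gamma M^2}{N}+\frac{2y(1-y)e^2}{N}\le ye^2+\frac{2\gamma M^2}{N}\le(1-\gamma)e^2+\gamma\frac{2M^2}{N}.$$

As $\gamma$ is not random, the bound $2M^2/N$ is preserved. ∎

### E. Scope of the Assumptions

Demand need not be known for the whole horizon. Say that the network *turns over in $H$ slots* if, for every $t<T-H$, the entries of $\beta_t$ for slots $t+1,\dots,t+H$ already sum to $|B(t)|$. By (3), this means that starting full rather than empty lowers imports and raises exports over those slots by $|B(t)|$ in total. For one node with constant capacity and $d\ge0$, it says that any $H$ consecutive slots after slot $t$ demand at least one full charge.

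**Proposition 1.** *Let $d,B,u$ be bounded and random, with any dependence on the prices. Suppose the data up to slot $t+H$ are $\mathcal F_t$-measurable, where $H\ge1$, and the network always turns over in $H$ slots. Then TFA is optimal when run with arbitrary guesses for the later data.*

**Proof.** By (3), the entries of $\sigma_t(s)$ up to slot $t+H$ use only known data. By Lemma 3, all later entries vanish, for the true and the guessed data alike. So $\sigma_t(\cdot)$ is $\mathcal F_t$-measurable. TFA minimizes $c_t-\langle\sigma_t(s(t)),F_t\rangle$, and thus has $r_t=0$.

Equation (6) holds pathwise. The two sides of (7) now differ by $\mathbb E[C_{t-1}(0;W_t)-C_{t-1}(0;F_{t-1})]$, which does not depend on the policy. So (8) holds up to an additive constant. ∎

The assumptions on the stores cannot be dropped in the same way.

**Theorem 3.** *Consider no-export networks with known demand and independent prices, each taking at most two values. Rational data are given in binary. Deciding whether an optimal policy discharges a given store in slot 1 is PSPACE-hard under either of these changes to the model:*

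*(a) storing one unit takes $1/\eta$ units, for any fixed rational $\eta\in(0,1)$;*

*(b) stores can be charged only in even slots.*

The proof is in Appendix A. Unless P = PSPACE, no forecast computable in polynomial time makes re-optimization exactly optimal in these models. The theorem does not address approximation.

## IV. Numerical Studies

Both examples are exact calculations for the no-export case, with prices i.i.d. uniform on $[0,1]$. A window of $k$ slots costs $v_k$, where $v_1=1/2$ and $v_{k+1}=v_k-v_k^2/2$. In slot $t$, TFA forecasts $v_1,v_2,\dots$ for slots $t+1,t+2,\dots$. The forecast declines although the prices have no trend.

### A. Mean Forecast versus Threshold Forecast

Take an empty unit store and one unit of demand in slot $T$. With the mean forecast, the controller buys at the first price below $1/2$, or else in slot $T$. It pays $1/4+2^{-T-1}$ on average. TFA pays $v_T\le2/(T+3)$, because $1/v_{k+1}\ge1/v_k+1/2$. The ratio of the two bills is unbounded.

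### B. Two Coupled Stores

Two empty stores, of capacities 3 and 1, feed a load with demands $(0,2,2,1)$. Each has a one-way line of limit 1. Then $\delta_0=(0,2,2,1)$, the only other nonzero value is $\delta_1(3)=1$, and

$$\mu(1,2)=2,\qquad\mu(1,3)=\mu(1,4)=\mu(2,3)=1.$$

The window $[2,3]$ lies strictly inside $[1,4]$. This never happens in the first-in, first-out decomposition of a single store. Corollary 1 gives $J^*=3v_2+v_3+v_4\approx1.688$. The offline optimum is $1.45$, and the bill without storage is $2.5$.

In slot 1, TFA charges the stores to $(0,0)$, $(1,1)$, $(2,1)$ or $(3,1)$, switching as $p_1$ falls through $1/2$, $3/8$ and $39/128$. The thresholds come from the prices alone, and the flow problem places the energy.

## V. Conclusion

For lossless networks with known demand and unconstrained access to common prices, stochastic storage control separates exactly into two tasks. One is to compute scalar thresholds from the price law. The other is to solve a deterministic flow problem. One published forecast therefore serves every such customer optimally.

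Theorem 3 rules out an efficient exact extension to general networks with losses or charging limits, unless P = PSPACE. It remains open how close to optimal a network-independent forecast can come in those models.

## Appendix

### A. Proof for Theorem 3

We reduce from deciding the truth of a quantified Boolean formula in $x_1,\dots,x_n$, which is PSPACE-complete [20]. Literals will be resources and clauses will be demands, as in the matching reduction of [21]. That reduction relies on indivisible resources, so we pass through a stopping problem instead. Notation in this proof is local.

*Step 1: a stopping problem.* Fair bits are revealed in the order

$$\alpha_1,\beta_1,x_1,\ \dots,\ \alpha_n,\beta_n,x_n,\ g_1,\dots,g_m.$$

Let $\gamma_0=1$. Let $\gamma_i=\alpha_i$ if $x_i=0$, and $\gamma_i=\beta_i$ otherwise. *Check $i$* requires $\gamma_{i-1}=\alpha_i\vee\beta_i$ if $x_i$ is existential, and $\gamma_{i-1}=\alpha_i\wedge\beta_i$ if it is universal.

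The history through $x_i$ is *good* if checks $1,\dots,i$ hold and $\gamma_i$ is the truth value of the formula with $x_1,\dots,x_i$ substituted. For $i=n$, a polynomial-size circuit decides goodness. Let $m$ be its number of gates. The standard gate-by-gate encoding gives a CNF $\chi$ that holds exactly when $g_1,\dots,g_m$ are the correct gate values and the history is not good.

Put $G_i=2^{-m}8^{i-n}$, $a_n=0$ and $a_{i-1}=a_i+3G_i/8$. A player may stop with loss $a_i+G_i/2\in[0,1]$ just after $\beta_i$, or at the very start for $i=0$. A player who never stops loses 1 if $\chi$ holds, and 0 otherwise.

We claim that the optimal loss after $x_i$ is $a_i+G_i\mathbf 1\{\text{not good}\}$. This holds for $i=n$. If it holds for $i$, then the optimal loss just after $\beta_i$ is $a_i$ when both values of $x_i$ give good histories, and $a_i+G_i/2$ otherwise. The first case occurs for exactly one of the four pairs $(\alpha_i,\beta_i)$ if the history through $x_{i-1}$ is good, and for none if it is not. Averaging proves the claim for $i-1$.

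So continuing at the start costs $a_0$ if the formula is true, and $a_0+G_0$ if it is false. Stopping costs $a_0+G_0/2$.

*Step 2: independent literals.* Let $\nu=3n+m$, $\varepsilon=G_0/(8\nu)$ and $\rho=2\varepsilon(1-\varepsilon)$. Add to $\chi$ the clause $y\vee\neg y$ for every bit $y$. Instead of drawing a bit, *mark* each of its two literals independently with probability $\varepsilon$. The final loss $Z$ is 1 if every clause contains a marked literal, and 0 otherwise. Multiply each stopping loss by $\rho^r$, where $r$ is the number of bits still to come.

Normalize the optimal losses by dividing by $\rho^r$. An outcome with neither literal marked has loss zero. So the normalized loss before a bit is the average over the two singly marked outcomes, plus $\varepsilon^2/\rho\le\varepsilon$ times the normalized loss of the doubly marked outcome.

By induction, all normalized losses are at most $(1+\varepsilon)^r$. On histories with one mark per bit, they differ from those of Step 1 by at most $(1+\varepsilon)^r-1\le G_0/4$. Hence stopping at once is strictly better than continuing if the formula is false, and strictly worse if it is true.

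*Step 3: the network.* Let $\kappa=(1/\eta-1)/2$, and let $L$ be the number of clauses. There is a store of capacity $L$ for each literal, and a *reserve* of capacity 1. All start full. Every load has its own node and is fed by one-way lines of limit $L$. The slots follow the order of the game.

- Each literal has a slot with a load $L$ fed by its store. The price is 1 with probability $\varepsilon$, which marks the literal, and $1+2\kappa$ otherwise.
- Each chance to stop with loss $\ell$ has a slot with a unit load fed by the reserve. The price is $1+\kappa(1-\ell)$.
- The next-to-last slot has price $1+\kappa$. It has one unit load per clause, fed by the stores of its literals and by the reserve.
- The last slot has price 1. Each store feeds a load equal to its capacity.

For (b), take $\eta=1/2$ in the definition of $\kappa$, place these slots at the odd positions, and give the even slots no load and price $1+2\kappa$.

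In both variants, recharging one unit costs at least $1+2\kappa$, which is the highest price. A recharged unit can therefore be replaced by a direct purchase at the time of its use. This change is causal, does not raise the bill, and leaves the discharge in slot 1 unchanged. So we may assume no recharging. The bill is then the cost of buying all loads directly, less the savings from discharges.

Let $\omega$ be what the reserve holds after the stopping slots. Give each unit in a marked store the value 1, each unit in an unmarked store the value $1+2\kappa$, and each of the $\omega$ reserve units the value $1+\kappa(1-Z)$. Give a bonus $\kappa$ to each clause load with a marked literal. Outside the stopping slots, a discharged unit saves at most its value plus the bonus of the load it serves. The savings in those slots are thus at most the total of all values and bonuses.

A causal rule attains this bound. It empties each unmarked store in its own slot and serves clauses with a marked literal from marked stores. It sends the reserve to a clause without a marked literal if there is one. It uses everything else in the last slot.

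Hence, if the reserve releases $\omega_j$ in the stopping slot with loss $\ell_j$, the least expected bill is a constant plus

$$\kappa\,\mathbb E\Big[\sum_j\omega_j\ell_j+\omega Z\Big].$$

The $\omega_j$ are adapted, and together with $\omega$ they sum to 1. The expectation is therefore the loss of a randomized stopping rule in Step 2, and every such rule arises in this way. So an optimal policy discharges the reserve in slot 1 exactly when the formula is false. All numbers have polynomial length. ∎

### B. Storage Sizing Problem

Return to the model of Section II-A, with $s(0)=0$. Let the capacities $B$ and the line limits $u$ be chosen from a polytope at linear cost before operation starts.

The $2T-1$ price paths in (5) do not depend on this choice. Each term of (5) is the value of a linear program in which $B$ and $u$ appear only on the right-hand side. Give each term its own flow variables, and let all terms share $B$ and $u$. The result is one linear program whose optimum is exactly the least investment cost plus expected bill over all designs and all causal policies.

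With $n$ nodes and $l$ lines, this program has $O(T^2(n+l))$ variables. It needs neither a scenario tree nor an assumption of perfect price foresight.
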